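# Second Order Is Critical for SGD in Two-Layer Tanh Solvers of Linear PDEs: Moment Bounds and a Sharp Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time error estimates for neural PDE solvers rely on moments of stochastic gradient descent (SGD) staying bounded as the step size $\eta$ tends to zero. We study when this holds for two-layer tanh networks trained on the interior residual of a linear PDE. For operators of order at most two with bounded data, and for bounded initializations, we bound the iterates along every sample sequence, with no regularization. This gives weak error $O(\eta)$ on fixed horizons, relative to the stopped diffusion model, for every $C^2$ observable. It also keeps the expected loss bounded up to time $c\log^{2/3}(1/\eta)$. That horizon is sharp: for Poisson's equation in dimension at least two, we construct initializations whose expected loss exceeds $\exp(e^{c/\eta})$ at time $C\log^{2/3}(1/\eta)$. For every elliptic equation of order at least three with Lipschitz data, the same divergence occurs at any prescribed positive time, from an open set of initializations depending on that time. These lower bounds use no injected noise. They are caused by very rare sequences of collocation points.

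## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its squared residual at randomly drawn points (Sirignano & Spiliopoulos, 2018; Raissi et al., 2019). Their training is often modeled by a stochastic differential equation (SDE). The classical justification requires globally Lipschitz gradients, which these losses lack: each derivative in the equation multiplies a neuron by another power of its inner weight.

The paper *Modeling Training Dynamics and Error Estimates of DNN-based PDE Solvers* (Anonymous, n.d.), called the source paper below, treats second-order elliptic equations. It adds Gaussian noise and a penalty $\delta|\theta|^{2s}$ with $s\ge10$. Its Theorem 1 bounds the weak error by $C(R,T)\eta$ plus exit terms that do not vanish with $\eta$. The observables must be bounded, which excludes the loss. The theorem also rests on a hypothesis, Assumption 3 there, that for some integer $p\ge1$

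$$\sup_{0<\eta<1}\ \mathbb E\max_{k\le T/\eta}|\theta(k)|^{2p}<\infty. \tag{1}$$

The source paper describes such bounds as open in many settings, and it expects its framework to extend to other equations.

We ask how far the theory can go for SGD as it is normally run, with neither modification. The answer depends on the order of the equation, and order two is the borderline.

### 1.1 Related Works

**Continuous-time models and divergence of explicit schemes.** Li et al. (2019) prove weak approximation of SGD under global Lipschitz conditions. Milstein & Tretyakov (2005) handle non-Lipschitz SDEs by discarding numerical trajectories that leave a ball. The closest precedent for our lower bounds is Hutzenthaler et al. (2011), who show that moments of the Euler scheme diverge for a large class of SDEs with superlinear coefficients. We borrow their principle that doubly exponential growth outweighs an exponentially small probability. Their growth starts from one large Gaussian increment and then sustains itself. Neither feature is available here, because mini-batch noise is bounded on bounded sets and a steep tanh neuron is inactive at most sample points. Gess & Heydecker (2026) study large spikes of SGD and distinguish almost sure instability from instability in expectation.

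**A priori bounds in neural network training.** Bounds on SGD iterates are known under smoothness and dissipativity (Wang & Johansson, 2022), for strongly regularized two-layer networks (Guillin et al., 2026), and almost surely for linear networks (Nguegnang et al., 2026). Patel et al. (2022) allow locally Hölder gradients with diminishing steps, and leave divergence of the iterates as a possible outcome. For PINNs, Nießen & Müller (2025) impose boundedness by projection. Our upper bound starts from the familiar homogeneity identity for the outer layer; see Cheridito et al. (2022) for a related Lyapunov argument. We know of no earlier result identifying the critical order or the horizon.

### 1.2 Our Contribution

All results concern two-layer tanh networks, linear equations and the interior residual loss.

(i) **Moment bounds up to order two.** For bounded data and initialization, and absent or bounded injected noise, we prove (1) for all $p$ and $T$. We deduce weak error $O(\eta)$ with no exit terms for every $C^2$ observable of the stopped SDE. With the source paper's penalty and polynomially growing observables, no stopping is needed (Theorem 1, Corollary 1).

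(ii) **A sharp horizon at order two.** In this setting the expected loss of plain SGD stays bounded up to time $c\log^{2/3}(1/\eta)$. An example for Poisson's equation in dimension $d\ge2$ shows that only the constant can be improved (Theorem 2).

(iii) **Failure above order two.** For every elliptic equation of order at least three with Lipschitz data, and every width, batch size and $T>0$, plain SGD violates (1) on an open set of initializations. Under Gaussian initialization it does so already at order two (Theorem 3).

**Organization of the paper.** Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses their scope. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem setup and background

Let $U\subset\mathbb R^d$ be bounded and open, with uniform probability measure $\mu$. We consider

$$\mathcal Lu=f,\qquad \mathcal L=\sum_{|\alpha|\le q}c_\alpha(x)\partial^\alpha .$$

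Put $\sigma=\tanh$, $\xi(x)=(x,1)$ and $v_j=(w_j,b_j)\in\mathbb R^{d+1}$. The network is

$$u_\theta(x)=a_0+\sum_{j=1}^m a_j\,\sigma(v_j\cdot\xi(x)).$$

With $P_l(x,w)=\sum_{|\alpha|=l}c_\alpha(x)w^\alpha$, its residual is

$$r(\theta,x)=a_0P_0(x)+\sum_{j=1}^m a_j\phi(v_j,x)-f(x),\qquad \phi(v,x)=\sum_{l=0}^qP_l(x,w)\,\sigma^{(l)}(v\cdot\xi(x)).$$

The loss is $L=\int r^2\,d\mu$. For $\delta\ge0$ and an integer $s\ge1$, let $L_\delta=L+\delta|\theta|^{2s}$. The algorithm is

$$\theta(k+1)=\theta(k)-\frac\eta n\sum_{i=1}^n\nabla_\theta\big(r^2+\delta|\theta|^{2s}\big)\big(\theta(k),x_i^{(k)}\big)+\eta\sqrt\varepsilon\,g(k). \tag{2}$$

The points $x_i^{(k)}$ have law $\mu$. The $g(k)$ are identically distributed with mean zero and identity covariance. These variables and $\theta(0)$ are all independent. *Plain SGD* means $\delta=\varepsilon=0$. Iteration $k$ corresponds to *time* $k\eta$.

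### 2.2 The continuous model

Let $\Sigma(\theta)=n^{-1}\operatorname{Cov}_\mu(\nabla_\theta r^2)$. The SDE associated with (2) is

$$d\Theta_t=-\nabla L_\delta(\Theta_t)\,dt+\sqrt\eta\,(\Sigma(\Theta_t)+\varepsilon I)^{1/2}dW_t,\qquad\Theta_0=\theta(0). \tag{3}$$

The square root of a $C^2$ positive semidefinite matrix function is locally Lipschitz (Stroock & Varadhan, 1979, Section 5.2). Hence (3) has a unique solution up to the time $T_R$ at which it leaves the ball of radius $R$.

The source paper writes the injected noise as $\sqrt\varepsilon\,g(k)$. The factor $\eta$ in (2) is needed to match the covariance of (3).

### 2.3 Assumptions and notations

**Assumption 1** (Bounded data). The functions $c_\alpha$ and $f$ are bounded and measurable on $U$.

**Assumption 2** (Elliptic equation with Lipschitz data). We have $q\ge2$, the functions $c_\alpha$ and $f$ are Lipschitz on $U$, and $|P_q(x,w)|\ge c|w|^q$.

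Assumption 2 is used only for lower bounds. It covers the Poisson, Helmholtz and biharmonic equations, and $u^{(q)}=f$ on an interval.

The initial point is deterministic unless stated otherwise. Positive constants $c,C$ may change from line to line. They may depend on the equation and on fixed parameters such as $m$ and $n$, but never on $\eta$ or $k$. We write $X\asymp Y$ if $cY\le X\le CY$. A sign $+$ marks the value after one step.

## 3 Moment bounds up to second order

**Theorem 1** (Bound along every sample sequence). *Let Assumption 1 hold with $q\le2$, and let $|\theta(0)|\le R_0$. If $\varepsilon=0$, put $\nu=3/2$. If $\varepsilon>0$, assume that $g$ is bounded and put $\nu=5/2$.*

*(i) There is $C$, independent of $T$, such that for all $T\ge1$, all $\eta\le\exp(-CT^\nu)$ and every sequence of samples,*

$$\max_{k\le T/\eta}|\theta(k)|\le\exp(CT^\nu).$$

*(ii) For plain SGD and all small $\eta$,*

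$$\mathbb EL(\theta(k))\le L(\theta(0))+\sqrt\eta\qquad\text{whenever } k\eta\le c\log^{2/3}(1/\eta).$$

The proof is in Section A. The outer weights control the accumulated squared residual. At order two, this is just enough to control the logarithm of the inner weights.

**Corollary 1** (Weak error without exit terms). *Under the hypotheses of Theorem 1, fix $T>0$. Then (1) holds for every $p$. For every sufficiently large $R$ and every $h\in C^2$, there is $C$ such that*

$$\big|\mathbb Eh(\theta(k))-\mathbb Eh(\Theta_{k\eta\wedge T_R})\big|\le C\eta\qquad(0<\eta<1,\ k\eta\le T).$$

*If $\delta>0$, $s\ge10$ and $h$ has polynomial growth, the same holds with $\Theta_{k\eta}$ in place of the stopped process. In particular, one may take $h=L$.*

**Remark 1** (Gaussian injection). With the source paper's penalty and Gaussian noise, (1) is false for every $T>0$. This is the argument of Hutzenthaler et al. (2011), and it works for either scaling of the noise. Let $q\le2$, $\delta,\varepsilon>0$, $s\ge10$ and $N=\lfloor T/\eta\rfloor$. With probability at least $e^{-C\eta^{-4}}$, we have $|\theta(1)|\ge1/\eta$ and $|g(k)|\le1$ for $1\le k<N$. Since $|\nabla r^2|\le C(1+|\theta|^6)$, the penalty then forces $|\theta(k+1)|\ge|\theta(k)|^2$ for small $\eta$. Thus $\mathbb E|\theta(N)|\ge e^{-C\eta^{-4}}\eta^{-2^{N-1}}\to\infty$. By Corollary 1, using independent random signs in (2) restores (1) and leaves (3) unchanged.

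## 4 Lower bounds: the horizon and the order are sharp

This section concerns plain SGD with any fixed batch size. We prove bounds of the form

$$\mathbb E\min\{L(\theta(k)),\,|\theta(k)|\}\ \ge\ \exp\big(e^{c/\eta}\big). \tag{4}$$

When (4) holds, no continuous model with bounded expected loss approximates the expected loss of SGD.

### 4.1 Regime 1: order two, logarithmic times

**Theorem 2** (Sharp horizon). *Let $\mathcal L=\Delta$, $d\ge2$, $m\ge2$ and $0\in U$. Let $f$ be Lipschitz with $f(0)\ne0$. There is a nonempty bounded open set of initial values of $(a_0,a_1,v_1,a_2,v_2)$ such that, with any further neurons initialized at zero, (4) holds for all small $\eta$ whenever*

$$C\log^{2/3}(1/\eta)\le k\eta\le e^{c/\eta}.$$

By Theorems 1 and 2, the first time at which $\mathbb EL(\theta(k))$ exceeds $L(\theta(0))+1$ is of exact order $\log^{2/3}(1/\eta)$ in this example.

The construction (Section D) uses two neurons whose transition layers cross. Their large contributions cancel along curves near the crossing. Samples taken there have small residual but large gradient. Suitably ordered, they make the outer weights grow at least like $\sqrt t$ and the inner weights at least like $\exp(ct^{3/2})$.

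### 4.2 Regime 2: higher order, fixed times

**Theorem 3** (Divergence on fixed horizons). *Let Assumption 2 hold, and fix $m\ge1$ and $T>0$. In each of the following cases, (4) holds for all small $\eta$ whenever $T\le k\eta\le e^{c/\eta}$.*

*(i) $q\ge3$, and $\theta(0)$ lies in a suitable nonempty bounded open set, which depends on $T$ but not on $\eta$.*

*(ii) $q\ge2$, and $\theta(0)$ has any fixed nondegenerate Gaussian law.*

*In particular, (1) fails for every $p\ge1$.*

The proof is in Section C. For $q\ge3$ the function $\tanh^{(q)}$ has zeros of both signs, and sampling near them drives a single neuron to infinity in finite time.

**Remark 2** (Size of the divergence). We always have $1+|\theta^+|\le C(1+|\theta|)^{2q+2}$. So from a fixed initial point and on a fixed horizon, $|\theta(k)|\le\exp(e^{C/\eta})$. The doubly exponential form of (4) is therefore optimal in case (i).

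## 5 Conclusion and Discussion

For two-layer tanh networks and linear equations of order at most two, plain SGD with bounded initialization satisfies the moment hypothesis of the continuous-time framework. Control of the expected loss cannot in general be extended past times of order $\log^{2/3}(1/\eta)$, to higher-order elliptic equations, or to Gaussian initialization.

**Limitations.** The lower bounds concern expectations of unbounded observables and come from extremely rare events. They do not say that a typical run diverges, and they are compatible with fixed-horizon estimates for bounded observables. The open sets we construct contain steep neurons. Theorem 2 does not cover $d=1$. As in the source paper's analysis, points are sampled afresh and there is no boundary loss. Deeper networks and nonlinear equations are not treated.

## References

Anonymous. Modeling training dynamics and error estimates of DNN-based PDE solvers: A continuous-time framework. Manuscript under review, n.d.

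P. Cheridito, A. Jentzen, A. Riekert, and F. Rossmannek. A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions. *Journal of Complexity*, 72, 2022.

B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079, 2026.

A. Guillin, B. Nectoux, and P. Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842, 2026.

M. Hutzenthaler, A. Jentzen, and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proceedings of the Royal Society A*, 467, 2011.

N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *Journal of Machine Learning Research*, 20, 2019.

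G. N. Milstein and M. V. Tretyakov. Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients. *SIAM Journal on Numerical Analysis*, 43, 2005.

G. M. Nguegnang, B. Bah, H. Rauhut, and U. Terstiege. Convergence of stochastic gradient descent for learning linear neural networks. arXiv:2610.28561, 2026.

J. Nießen and J. Müller. Non-asymptotic analysis of projected gradient descent for physics-informed neural networks. arXiv:2505.07311, 2025.

V. Patel, S. Zhang, and B. Tian. Global convergence and stability of stochastic gradient descent. *Advances in Neural Information Processing Systems*, 2022.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks. *Journal of Computational Physics*, 378, 2019.

J. Sirignano and K. Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. *Journal of Computational Physics*, 375, 2018.

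D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

X. Wang and M. Johansson. On uniform boundedness properties of SGD and its momentum variants. arXiv:2201.10245, 2022.

## A Proofs for Section 3

**Proof of Theorem 1.** Suppose that $|\theta(i)|\le R$ for all $i<k$, where $R\ge1$ and $k\eta\le T$. On this ball, $r$ and its first two $\theta$-derivatives are $O(R^3)$. Each of the first $k$ increments is thus at most $C_1\eta R^\ell$, with $\ell=\max(6,2s-1)$. Assume

$$C_1^2\eta R^{2\ell}\le1, \tag{5}$$

so that each squared increment is at most $\eta$. The constants below do not depend on $R$ or $T$.

Write $a=(a_0,\dots,a_m)$, and let $\bar r_i^2$ be the mean of $r^2$ over batch $i$. We have $a\cdot\nabla_ar=r+f$ and $-4r(r+f)\le-2r^2+2f^2$. The penalty makes a nonpositive contribution to $a\cdot(a^+-a)$. Hence

$$|a^+|^2-|a|^2\le-2\eta\bar r_i^2+C\eta(1+\sqrt\varepsilon\,|a|).$$

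Put $\Lambda=T$ if $\varepsilon=0$, and $\Lambda=T^2$ otherwise. Summing gives

$$\max_{i\le k}|a(i)|^2+\eta\sum_{i<k}\bar r_i^2\le C\Lambda. \tag{6}$$

Next, with $z=v\cdot\xi(x)$,

$$v\cdot\nabla_v\phi=\sum_{l\le q}P_l(x,w)\big(l\sigma^{(l)}(z)+z\sigma^{(l+1)}(z)\big).$$

Each bracket is bounded on $\mathbb R$, so $|v\cdot\nabla_v\phi|\le C(1+|v|^2)$. Therefore $Y=1+\sum_j|v_j|^2$ satisfies

$$Y^+\le Y\big(1+C\eta(1+\bar r_i|a|)\big).$$

By Cauchy–Schwarz and (6), $\log Y(k)\le C\Lambda\sqrt T=CT^\nu$. Thus $|\theta(k)|\le\exp(C_0T^\nu)$, with $C_0$ independent of $R$. Take $R=\exp(C_0T^\nu)$. The hypothesis on $\eta$ gives (5) when $C$ is large, and induction on $k$ proves (i).

For (ii), choose $c$ so small that (i) gives $|\theta(k)|\le R=\eta^{-1/40}$ up to $T=c\log^{2/3}(1/\eta)$. The stochastic gradient is unbiased, and $\|\nabla^2L\|\le CR^6$ on this ball. By Taylor's formula, each step raises $\mathbb EL$ by at most $C\eta^2R^{18}$. The total is at most $CT\eta^{22/40}\le\sqrt\eta$. ∎

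**Proof of Corollary 1.** Theorem 1 bounds the iterates for $\eta\le\eta_0(T)$. For larger $\eta<1$ there are at most $T/\eta_0$ steps, each polynomially bounded. So all iterates lie in one fixed ball, which proves (1).

We compare both processes with the gradient flow $\Phi_t$ of $L_\delta$. It exists for all $t\ge0$, since $|\Phi_t\theta-\theta|^2\le tL_\delta(\theta)$. The function $H(t,\theta)=h(\Phi_t\theta)$ is $C^2$. The difference $\theta(i+1)-\Phi_\eta\theta(i)$ has size $O(\eta)$ and conditional mean $O(\eta^2)$. Taylor's formula and telescoping of $H((k-i)\eta,\theta(i))$ give

$$\mathbb Eh(\theta(k))=H(k\eta,\theta(0))+O(\eta).$$

Choose $R$ with $|\Phi_t\theta(0)|\le R-1$ on $[0,T]$. The Gronwall and Burkholder–Davis–Gundy inequalities give

$$\mathbb E\sup_{t\le T\wedge T_R}|\Theta_t-\Phi_t\theta(0)|^4\le C\eta^2,$$

so $\mathbb P(T_R\le T)\le C\eta^2$. Apply Itô's formula to $H(k\eta-t,\Theta_t)$ up to $k\eta\wedge T_R$. The first-order drift terms cancel and the second-order term is $O(\eta)$. Hence $\mathbb Eh(\Theta_{k\eta\wedge T_R})=H(k\eta,\theta(0))+O(\eta)$ as well.

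Finally, $|\theta\cdot\nabla L|+\operatorname{tr}\Sigma\le C(1+|\theta|^{12})$. If $\delta>0$ and $s\ge10$, the generator applied to $(1+|\theta|^2)^p$ is therefore bounded above, uniformly in $\eta<1$. So (3) does not explode, and each of its moments is bounded on $[0,T]$. By Cauchy–Schwarz, removing the stopping costs at most $C\,\mathbb P(T_R\le T)^{1/2}\le C\eta$. ∎

## B From one steep neuron to divergence

Throughout this section Assumption 2 holds and the algorithm is plain SGD. A *step at $x$* is an iteration in which all $n$ samples equal $x$, so that $\theta^+=\theta-2\eta r\nabla r$. We write $r=a_1\phi(v_1,\cdot)+r^\circ$.

### B.1 Local geometry

Fix a closed ball $B\subset U$ with center $x_0$ and radius $\beta\le1/2$. For $x,y\in B$,

$$\xi(x)\cdot\xi(y)\ge1-|x-y|^2/4\ge3/4. \tag{7}$$

Put $\xi_0=\xi(x_0)$ and $\kappa=\beta/(8(1+|x_0|))$. Call $v=(w,b)\ne0$ *centered* if $|v\cdot\xi_0|\le\kappa|v|$. This implies $|v|\le2(1+|x_0|)|w|$ and $|v\cdot\xi_0|\le\beta|w|/4$. So for $y\perp w$ with $|y|\le\beta/4$, and for $|z|\le\beta|w|/4$, the point

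$$x(y,z)=x_0+y+(z-v\cdot\xi_0)\,w/|w|^2$$

lies in $B$ and satisfies $v\cdot\xi(x(y,z))=z$.

For $l\ge1$, $\sigma^{(l)}=Q_l(\tanh)$, where $Q_1(t)=1-t^2$ and $Q_{l+1}=(1-t^2)Q_l'$. By Rolle's theorem and a degree count, $\sigma^{(l)}$ has exactly $l-1$ real zeros. They are simple and symmetric about $0$. Put $\psi=\sigma^{(q)}$.

Let $v$ be centered with $\rho=|v|\ge1$. Then $P=P_q(x,w)$ has constant sign on $B$, and $|P|\asymp\rho^q$. With $z=v\cdot\xi(x)$, differentiation gives, uniformly on $B$,

$$\begin{aligned}\phi&=P\big(\psi(z)+O(1/\rho)\big),&\nabla_v\phi&=D\,\xi(x)+(F,0),\\ D&=P\big(\psi'(z)+O(1/\rho)\big),&F&=\psi(z)\nabla_wP+O(\rho^{q-2}).\end{aligned} \tag{8}$$

For arbitrary $v$ we also have the saturation bound

$$|\phi-P_0\sigma(z)|+|\nabla_v\phi|\le C(1+|v|)^qe^{-2|z|}. \tag{9}$$

### B.2 Growth with bounded residual

**Lemma 1** (One growth step). *Fix $K\ge1$. Let $v_1$ be centered, with $\rho=|v_1|$ larger than a constant depending on $K$. Suppose that $|a_1|\ge1/2$ and that $|r^\circ|\le K$ on $B$. Put $\lambda_0=\min\{\eta|a_1|\rho^q,\rho\}$, and if $q=2$ assume $\lambda_0\ge1/K$. Then there is $x\in B$ with $|r(\theta,x)|\le1$ such that, after a step at $x$, $v_1^+$ is centered and*

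$$|a_1^+-a_1|\le4(K+1)\eta,\qquad\rho^2+c(\lambda_0+\lambda_0^2)\le|v_1^+|^2\le4\rho^2.$$

*The constants do not depend on $a_1$.*

*Proof.* Let $z_*$ be a zero of $\psi$, and let $|r_*|\le1$. By (8), $(r-r_*)/(a_1P)=\psi(z)+O(1/\rho)$. The intermediate value theorem gives a point $x=x(0,z)$ with $r=r_*$ and $z=z_*+O(1/\rho)$. There $|\phi|\le2(K+1)$, which bounds $a_1^+-a_1$. Also $|D|\asymp\rho^q$ and $F=O(\rho^{q-2})$, so

$$v_1^+-v_1=\lambda\big(\xi(x)+O(\rho^{-2})\big),\qquad\lambda=-2\eta r_*a_1D.$$

The sign of $D$ is that of $P\psi'(z_*)$, whatever the value of $r_*$.

Choose $\iota\in\{\pm1\}$ with $\iota\,v_1\cdot\xi_0\le0$. If $q\ge3$, take $z_*$ with $\iota z_*>0$. If $q=2$, take $z_*=0$. Set $|r_*|=c_1\lambda_0/(\eta|a_1|\rho^q)$ with $c_1$ small, and choose its sign so that $\iota\lambda>0$. Then $|\lambda|\asymp c_1\lambda_0$, and

$$|v_1^+|^2-\rho^2\ge2|\lambda z_*|-C|\lambda|/\rho+\lambda^2/2.$$

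For large $\rho$, the negative term is absorbed by the first term if $q\ge3$. If $q=2$ it is absorbed by the last term, since $\lambda_0\ge1/K$. This gives the lower bound, and smallness of $c_1$ gives the upper bound.

By (7), the increment of $v_1\cdot\xi_0$ has sign $\iota$. Hence, for small $c_1$,

$$|v_1^+\cdot\xi_0|\le\max\{|v_1\cdot\xi_0|,\,C|\lambda|\}\le\kappa\rho\le\kappa|v_1^+|.\qquad∎$$

Fix $\gamma\in(0,1]$ and put $Z=e^{\gamma/\eta}$. Suppose that we iterate Lemma 1, starting from $|v_1|\in[\rho_0,Z]$, and that its hypotheses persist with $|a_1|\ge\underline a\ge1/2$. Doubling $\rho$ takes at most $C(1+1/(\eta\rho))$ steps if $q\ge3$, and at most $C(1+1/(\eta\underline a\rho)^2)$ steps if $q=2$. At most $1+2\gamma/\eta$ doublings are needed. So $|v_1|$ enters $[Z,2Z]$ within time

$$C\Big(\gamma+\eta+\frac1{\rho_0}\Big)\ \text{ if }q\ge3,\qquad C\Big(\gamma+\eta+\frac1{\eta\,\underline a^2\rho_0^2}\Big)\ \text{ if }q=2. \tag{10}$$

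### B.3 Large steps that keep a neuron active

A large step may throw the transition layer out of the domain. The next lemma finds samples that keep it inside.

**Lemma 2** (Recentering samples). *Let $v$ be centered, with $\rho=|v|$ large. There are sets $S_1(v),S_0(v)\subset B$ with $\mu(S_1)\ge c\rho^{-2}$ and $\mu(S_0)\ge c$ such that:*

- *on $S_1$: $|\phi|\asymp\rho^q$, $|\nabla_v\phi|\asymp\rho^{q-1}$ and $|\nabla_v\phi\cdot\xi_0|\le\frac\kappa4|\nabla_v\phi|$;*
- *on $S_0$: $|\phi|\le C$ and $|\nabla_v\phi|\le e^{-c\rho}$.*

*Proof.* Take $S_0=\{x\in B:(x-x_0)\cdot w\ge\beta|w|/2\}$. There $z\ge\beta|w|/4$, and (9) applies.

Let $z^\dagger$ be a zero of $\psi'$. It is simple, and $\psi(z^\dagger)\ne0$. By (8),

$$\Psi(x):=\nabla_v\phi\cdot\xi_0=P\big((\xi(x)\cdot\xi_0)\,\psi'(z)+O(1/\rho)\big).$$

By (7), on each line $z\mapsto x(y,z)$ the function $\Psi$ vanishes at some $z=z^\dagger+O(1/\rho)$. Its Lipschitz constant in $x$ is at most $C\rho^{q+1}$. At points of the line within distance $c_2\rho^{-2}$ of this zero, where $c_2\le1$, we thus have $|\Psi|\le Cc_2\rho^{q-1}$ and $z=z^\dagger+O(1/\rho)$.

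At these points $|\phi|\asymp\rho^q$ and $|D|\le C\rho^{q-1}$. Euler's identity $w\cdot\nabla_wP=qP$ gives $|F|\asymp\rho^{q-1}$. Since $\nabla_v\phi=(Dx+F,D)$, we have $|F|\le C|\nabla_v\phi|$. So $|\nabla_v\phi|\asymp\rho^{q-1}$, with constants independent of $c_2$. A small $c_2$ gives the third inequality.

Let $S_1$ consist of all points of $B$ satisfying the three bounds. Integrating over $y$ gives $\mu(S_1)\ge c\rho^{-2}$. ∎

**Definition 1** (Primed state). A state is *primed* if:

- $v_1$ is centered, $Z\le|v_1|\le2Z$ and $|a_1|\ge1/2$;
- every coordinate outside $v_1$ has absolute value at most $1/\eta$;
- $|a_j\nabla_v\phi(v_j,x)\cdot\xi(y)|\ge Z^{-1/2}$ for all $j\ge2$ and $x,y\in B$.

**Proposition 1** (Divergence criterion). *Suppose that $N_1$ steps, at points of a fixed compact subset of $U$, lead from $\theta(0)$ to a primed state while $|\theta|\le3Z$. If $\eta$ is small, then (4) holds whenever $N_1\eta+\gamma\le k\eta\le e^{c/\eta}$. Neither $c$ nor the threshold for $\eta$ depends on $\theta(0)$ or on the chosen steps.*

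*Proof.* Write $\rho=|v_1|$. Call a state *good* if $v_1$ is centered, $\rho\ge Z$, $\rho^{3/4}\le|a_1|\le\rho^2$, and $|a_j|\le|a_1|$ for all $j$. We repeatedly use that $Z$ exceeds every fixed power of $1/\eta$.

**Step 1: the effect of a large step.** Suppose that $v_1$ is centered, $\rho\ge Z$ and $1/2\le|a_1|\le\rho^2$. Consider an update of the form

$$\begin{aligned}a_1^+&=a_1-\omega\phi(v_1,x)+O(|a_1|),\\ v_1^+&=v_1-\omega a_1\nabla_v\phi(v_1,x)+O(1),\\ |a_j^+|&\le\eta^{-C}|a_1|\rho^q\quad(j\ne1),\end{aligned} \tag{11}$$

where $x\in S_1(v_1)$ and $|\omega|\asymp\eta|a_1|\rho^q$. The terms containing $\omega$ dominate. Lemma 2 gives

$$|a_1^+|\asymp\eta|a_1|\rho^{2q},\qquad\rho_+\asymp\eta a_1^2\rho^{2q-1},\qquad|v_1^+\cdot\xi_0|\le\kappa\rho_+/2.$$

In particular,

$$\frac{\rho_+^2}{|a_1^+|}\asymp\eta|a_1|^3\rho^{2q-2},\qquad\frac{|a_1^+|}{\rho_+^{3/4}}\asymp\frac{\eta^{1/4}\rho^{q/2+3/4}}{|a_1|^{1/2}}\ge\eta^{1/4}\rho^{3/4}.$$

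These ratios tend to infinity uniformly as $\eta\to0$. So do $\rho_+/\rho$ and $|a_1^+|/(1+|a_j^+|)$ for $j\ne1$. Hence every state within distance $1$ of $\theta^+$ is good. Moreover $\rho_+\le\rho^{2q+3}$. If $\theta$ itself is good, then $\rho_+\ge c\eta\rho^{2q+1/2}\ge\rho^4$.

**Step 2: saturating the other neurons.** At the primed state, $|r^\circ|\le\eta^{-C}$. A step at a point of $S_1(v_1)$ therefore has the form (11), with $\omega=2\eta r$. Call the result $\theta^\sharp$. Then $|\theta^\sharp|\le Z^C$. By Definition 1,

$$|v_j^\sharp\cdot\xi(y)|\ge c\eta Z^{q-1/2}-C/\eta\ge3Z\qquad(j\ge2,\ y\in B).$$

**Step 3: repeated large steps.** Let $J=\lfloor\gamma/(4\eta\log(2q+3))\rfloor$, so that $(2q+3)^J\le Z^{1/4}$. Run SGD from any state within distance $1$ of $\theta^\sharp$, and let $\rho_i$ be the value of $|v_1|$ after $i$ iterations. Let $\mathcal E_i$ be the event that, in each of the first $i$ batches, the first sample lies in the current $S_1(v_1)$ and all others lie in $S_0(v_1)$.

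We claim that on $\mathcal E_i$, for $i\le J$, all states so far are good, all updates have the form (11), and each $v_j$ with $j\ge2$ has moved by at most $e^{-Z}$ per step.

Assume this for some $i\le J$. Step 1 gives $\log|\theta|\le C(2q+3)^J/\eta\le\sqrt Z$. Also $|v_j\cdot\xi|\ge2Z$ on $B$ for $j\ge2$. By (9), on $B$ we have

$$|\phi(v_j,\cdot)|\le C,\qquad|\nabla_v\phi(v_j,\cdot)|\le e^{-3Z},\qquad|r^\circ|\le C|a_1|.$$

Since $|ra_j|\le e^{C\sqrt Z}$, a further batch in $B$ moves $v_j$ by at most $e^{-Z}$. A sample in $S_1$ has $|r|\asymp|a_1|\rho^q$. Samples in $S_0$ have $|r|\le C|a_1|$. They change $a_1$ by $O(|a_1|)$ and $v_1$ by $O(a_1^2e^{-c\rho})=O(1)$. So on $\mathcal E_{i+1}$ the next update has the form (11), with $\omega=2\eta r/n$ evaluated at the first sample. The claim follows by induction.

By Lemma 2 and Step 1, for $i<J$,

$$\mathbb E\big[\rho_{i+1}^{3/4}1_{\mathcal E_{i+1}}\big]\ge\mathbb E\big[c\rho_i^{-2}\rho_i^{3}\,1_{\mathcal E_i}\big]\ge\mathbb E\big[\rho_i^{3/4}1_{\mathcal E_i}\big].$$

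Hence $\mathbb E[\rho_J^{3/4}1_{\mathcal E_J}]\ge1$. On $\mathcal E_J$ we have $\rho_J\ge\exp(4^J)$, so

$$\mathbb E[\rho_J1_{\mathcal E_J}]\ge\exp(4^{J-1}).$$

On the same event, integrating $r^2$ over $S_1$ gives $L\ge ca_1^2\rho_J^{2q-2}\ge\rho_J$. Thus $\min\{L,|\theta|\}\ge\rho_J$ there.

**Step 4: the probability of arriving near $\theta^\sharp$.** At the primed state, $r/(a_1P)=\psi(z)+o(1)$ changes sign on $B$. A step at a zero of $r$ changes nothing. Since $k-J\ge N_1+1$, we can insert such steps so that the prescribed path reaches $\theta^\sharp$ at iteration exactly $k-J$.

On $\{|\theta|\le4Z\}$, the update is $Z^C$-Lipschitz in the state and the samples. Suppose that every sample in the first $k-J$ batches lies within $(2Z^C)^{-k}$ of its prescribed point. By induction, the distance between the random and prescribed paths after $i$ steps is at most $(2Z^C)^{i-k}\le1$. This event has probability at least $\exp(-Ck^2/\eta)$.

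By the Markov property, the left side of (4) is at least $\exp(4^{J-1}-Ck^2/\eta)$. For $k\le2^{J/2}$ this exceeds $\exp(4^{J-2})$. Since $J\asymp1/\eta$, the proposition follows. ∎

## C Proof of Theorem 3

Fix $x_0\in U$. Choose $\bar v=(\bar w,\bar b)$ with $|\bar w|$ large and $\bar v\cdot\xi_0$ equal to a zero $z_*$ of $\psi$. Then

$$\nabla_v\phi(\bar v,x_0)\cdot\xi_0=P_q(x_0,\bar w)\big(|\xi_0|^2\psi'(z_*)+O(1/|\bar w|)\big)\ne0.$$

Let $\vartheta$ collect all coordinates except $v_1$. Define $\bar\vartheta$ by $a_0=0$, $a_j=1$ for $j\ge1$, and $v_j=\bar v$ for $j\ge2$. By continuity, we can choose the radius $\beta$ of $B$ so small that $|\vartheta-\bar\vartheta|\le\beta$ implies

$$|a_j\nabla_v\phi(v_j,x)\cdot\xi(y)|\ge c\qquad(j\ge2,\ x,y\in B).$$

In this region $|a_1|\ge1/2$, and $|r^\circ|\le K$ for a fixed $K$. A step from Lemma 1 has $|r|\le1$, so it moves $\vartheta$ by at most $C_2\eta$, with $C_2$ independent of $v_1$.

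Consider initial points in the open set

$$\mathcal O(\rho_0)=\big\{|\vartheta-\bar\vartheta|<\beta/2,\quad|v_1\cdot\xi_0|<\kappa|v_1|,\quad\rho_0<|v_1|<2\rho_0\big\}.$$

If $q\ge3$, take $\rho_0$ to be a large constant. If $q=2$, take $\rho_0=1/\eta$, which ensures $\lambda_0\ge1$ for small $\eta$. Choose $\gamma\le\min\{1,T/2\}$ small. In both cases the time bound (10) is then below $\min\{T/2,\beta/(2C_2)\}$ for small $\eta$.

During that time $\vartheta$ cannot leave the region above. So iterating Lemma 1 reaches a primed state by time $T/2$. Proposition 1 gives (4) for $T\le k\eta\le e^{c/\eta}$, uniformly on $\mathcal O(\rho_0)$. This proves (i).

In both cases $\mathcal O(\rho_0)$ has volume at least $c$ and lies in a ball of radius $C/\eta$. Its Gaussian probability is therefore at least $\exp(-C\eta^{-2})$. Decreasing $c$ in (4) absorbs this factor, which proves (ii).

Carrying out the construction with $T/2$ in place of $T$ also covers $k=\lfloor T/\eta\rfloor$. So (1) fails. ∎

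## D Proof of Theorem 2

A neuron with $a_j=0$ and $v_j=0$ has zero gradient and never moves, so we may assume $m=2$. The parameter $a_0$ does not move either. Here $\phi=|w|^2\psi(z)$ with $\psi=\tanh''$. The function $\psi$ is odd, $\psi'(0)=-2$, and

$$\psi(t)\sim-8e^{-2t},\qquad\psi'(t)\sim16e^{-2t}\qquad(t\to\infty). \tag{12}$$

### D.1 The available directions

Let $\Gamma=\{\zeta\in\mathbb R^d:\psi(\zeta_1)=\psi(\zeta_2),\ \psi'(\zeta_1)\ne0\}$. Let $e_1,e_2$ be the first two coordinate vectors. For $\zeta\in\Gamma$ define

$$G(\zeta)=\Big(2f(0),\ 2\psi(\zeta_1),\ \psi'(\zeta_1),\ -\psi'(\zeta_2),\ \psi'(\zeta_1)\zeta+2\psi(\zeta_1)e_1,\ -\psi'(\zeta_2)\zeta-2\psi(\zeta_1)e_2\Big).$$

**Lemma 3** (Spanning). *The vectors $G(\zeta)$, $\zeta\in\Gamma$, span $\mathbb R^{2d+4}$.*

*Proof.* Since $f(0)\ne0$, it suffices to show that the functions

$$1,\quad\psi(\zeta_1),\quad\psi'(\zeta_j),\quad\psi'(\zeta_j)\zeta_l\qquad(j\le2,\ l\le d)$$

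are linearly independent on $\Gamma$.

The closure of $\Gamma$ contains the diagonal $\zeta_1=\zeta_2$. By (12), $\Gamma$ also contains a branch with $\zeta_2=t\to\infty$ and $\zeta_1=y\sim4e^{-2t}$. Along it, $\psi'(\zeta_1)\to-2$ and $\psi'(\zeta_2)\sim4y$. So these two functions are independent.

Consider a linear relation. The coordinates $\zeta_l$ with $l\ge3$ are free, so the coefficients of the terms containing them vanish. Since $\Gamma=-\Gamma$, the even and odd parts of the remaining relation vanish separately.

The even part involves $1$, $\psi'(\zeta_1)$ and $\psi'(\zeta_2)$. Going to infinity along the diagonal removes the constant, and the branch removes the other two terms.

In the odd part, evaluate on the diagonal at a zero of $\psi'$. This removes $\psi(\zeta_1)$. The four remaining functions $\psi'(\zeta_j)\zeta_l$ have the distinct orders $y$, $t$, $y^2$ and $yt$ along the branch. Their coefficients therefore vanish too. ∎

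Fix finitely many points of $\Gamma$ whose vectors form a basis. There is $c_0>0$ such that, for every $E\in\mathbb R^{2d+4}$, one of these points $\zeta$ and a sign $\iota$ satisfy

$$\iota\,E\cdot G(\zeta)\le-c_0|E|. \tag{13}$$

### D.2 Steering two crossing neurons

We make the parameters follow a moving reference by always stepping against the current error. This is the extremal shift rule of control theory (Krasovskii & Subbotin, 1988).

Let $\chi>0$ be small. Until $\chi$ is fixed below, constants do not depend on it. For a reference amplitude $A\ge1$ and slope $\Omega\ge1/\chi$, define the error

$$E=\Big(A\Omega^2(a_1^2+a_2^2-2A^2),\ A(a_1+a_2),\ b_1,\ b_2,\ \Omega(w_1-\Omega e_1),\ \Omega(w_2-\Omega e_2)\Big).$$

Start with $(A,\Omega)=(1,1/\chi)$. The initial set of the theorem is $\{|E|<\chi,\ a_1>0,\ |a_0|<1\}$.

Put $\tau=2\eta\chi A\Omega^2$. We show that $|E|\le\chi$ and $a_1>0$ can be preserved by every step taken while $\tau\le\chi^2$.

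These conditions imply $a_j/A=(-1)^{j-1}+O(\chi)$ and $w_j/\Omega=e_j+O(\chi)$. Hence, for bounded $\zeta$,

$$\frac{r(\theta,\zeta/\Omega)}{A\Omega^2}=\psi(\zeta_1)-\psi(\zeta_2)+O(\chi).$$

Choose $\zeta$ and $\iota$ by (13). Since $\psi'(\zeta_1)\ne0$, the intermediate value theorem gives $x=(\zeta+O(\chi))/\Omega$ with $r(\theta,x)=-\iota\chi$. For small $\chi$, all such points lie in a fixed closed ball inside $U$. A step at $x$ gives

$$\begin{aligned}a_j^+-a_j&=\iota\,\frac\tau A\,\big(\psi(\zeta_1)+O(\chi)\big),\\ b_j^+-b_j&=\iota\,\tau\,\big((-1)^{j-1}\psi'(\zeta_j)+O(\chi)\big),\\ w_j^+-w_j&=\iota\,\frac\tau\Omega\,\big((-1)^{j-1}[\psi'(\zeta_j)\zeta+2\psi(\zeta_1)e_j]+O(\chi)\big).\end{aligned}$$

The identity $a\cdot\nabla_ar=r+f$ also gives

$$|a^+|^2-|a|^2=\iota\,\frac{\tau}{A\Omega^2}\big(2f(0)+O(\chi)\big)+|a^+-a|^2.$$

Update the reference by

$$A_+^2=A^2+\eta\chi^2+\tfrac12|a^+-a|^2,\qquad\Omega_+=\Omega+\frac{\chi\tau}\Omega=\Omega(1+2\eta\chi^2A). \tag{14}$$

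The term $|a^+-a|^2$ then cancels exactly in the first component of $E$. Note that $2\eta\chi^2=\chi\tau/(A\Omega^2)$ and $A_+^2-A^2\le C\tau$. The weights $A\Omega^2$, $A$ and $\Omega$ in $E$ change by factors $1+O(\tau)$. Altogether,

$$E^+=E+\iota\tau G(\zeta)+O(\chi\tau).$$

For small $\chi$, (13) now yields $|E^+|^2\le|E|^2-c_0\tau|E|+C\tau^2$. If $|E|\ge\chi/2$, then $|E^+|\le|E|$, because $\tau\le\chi^2$. Otherwise $|E^+|\le\chi/2+C\chi^2\le\chi$. Also $a_1^+>0$, since $a_1$ moves by $O(\chi^2)$. This proves the invariance. From now on $\chi$ is fixed, and constants may depend on it.

At time $t$, (14) gives $A^2\ge1+\chi^2t$ and $\log(\Omega_+/\Omega)\asymp\eta A$. Since $A$ is increasing, summation yields

$$ct^{3/2}\le\log(\chi\Omega)\le CtA\le CA^3. \tag{15}$$

Moreover $A_+^2-A^2\le C\tau\le C(\Omega_+^2-\Omega^2)$, so $A\le C\Omega$.

For small $\eta$ we start with $\tau\le\chi^2$. Stop when $\tau$ first exceeds $\chi^2$, which must happen by (15). At that moment $\tau\le2\chi^2$, so $A\Omega^2\asymp1/\eta$. Together with $1\le A\le C\Omega$ and (15), this gives

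$$t\le C\log^{2/3}(1/\eta),\qquad c\eta^{-1/3}\le\Omega\le C\eta^{-1/2},\qquad A\ge c\log^{1/3}(1/\eta). \tag{16}$$

### D.3 Reaching a primed state

Keep $A$ and $\Omega$ at their final values. Let $B$ have center $4\beta e_2$ and radius $\beta$, with $\beta\le1/2$ fixed and so small that $B\subset U$. Then $v_1\cdot\xi_0=O(1)$ and $|v_1|\asymp\Omega$. So $v_1$ is centered for small $\eta$.

While $(a_2,v_2)$ stays within distance $1$ of its present value, $z_2=v_2\cdot\xi(x)$ lies in $[2\beta\Omega,6\beta\Omega]$ on $B$. By (9), the second neuron then contributes at most $e^{-c\Omega}$ to $r$ and $\nabla r$ on $B$. While $|a_1|\ge A/2$, we also have $\lambda_0\ge c\min\{\eta A\Omega^2,\Omega\}\ge c$. Under these two conditions, Lemma 1 applies with $K$ independent of $\eta$.

Take $\gamma=1$. By (10), $|v_1|$ enters $[Z,2Z]$ within a further time

$$C\Big(1+\frac1{\eta A^2\Omega^2}\Big)\le C.$$

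In that time $a_1$ moves by at most $C$, which is $o(A)$ by (16), and the second neuron moves by $o(1)$. So both conditions persist.

At the end, all coordinates outside $v_1$ are $O(\eta^{-1/2})$. For $x,y\in B$, (7) and (12) give

$$\nabla_v\phi(v_2,x)\cdot\xi(y)=|w_2|^2\psi'(z_2)\,\xi(x)\cdot\xi(y)+2\psi(z_2)\,w_2\cdot y\ \ge\ c\,\Omega^2e^{-2z_2}\ \ge\ e^{-C\eta^{-1/2}}.$$

This exceeds $Z^{-1/2}=e^{-1/(2\eta)}$, and $|a_2|\ge1$. The state is therefore primed. It was reached within time $C\log^{2/3}(1/\eta)$, with $|\theta|\le3Z$ throughout. Proposition 1 completes the proof. ∎
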